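# A Lower Bound on the Continuous Coefficients of Group Cuts That Are Far from Aggregated

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how far an inequality of the $m$-dimensional mixed integer infinite group problem can be from the inequalities obtained by aggregating rows, if its continuous coefficients are to stay small. Consider a minimal inequality whose continuous coefficient has mean at most $M$ over some centrally symmetric distribution of columns that is uniform modulo 1. We prove that its integer coefficients are within $\varepsilon$, in $L^2$, of those of a minimal inequality that uses only $k(M,\varepsilon)$ integer combinations of the rows. The number $k$ depends neither on $m$ nor on the right-hand side. For fixed $\varepsilon$, staying $\varepsilon$ away from all $k$-row aggregated inequalities forces $M=\Omega(\log\log k)$. We construct piecewise linear facets that stay $1/100$ away with $M=O(\log k)$. The main tool is a structure theorem for Lipschitz functions on a torus of bounded diameter, valid for every norm.

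## 1 Introduction.

The simplest way to obtain a cut from $m$ tableau rows is to combine them, with integer weights, into a few rows and to apply a known function to the result. Dey and Richard [11] proved that this turns continuous piecewise linear facets of the one-dimensional group problem into facets of the two-dimensional problem (Theorem 39). They also proved that every continuous piecewise linear facet with two gradients arises in this way (Theorem 42). They then built three-gradient facets that are not aggregated and whose continuous coefficients compete with those of the Gomory mixed integer cut (GMIC), the best available from one row (Proposition 54). They proposed to extend their constructions to any number of rows.

Facets that are not aggregated are now known to be plentiful; see [6, 10, 12]. Lebair and Basu [19] showed that, for rational right-hand sides, extreme functions are dense among continuous minimal functions. Their approximation gives no control of the continuous coefficients. The strength of multi-row cuts has been studied for continuous variables in [2, 3] and for integer variables in [4]. We know of no earlier result in which the size of the continuous coefficients limits, independently of $m$, the number of rows on which the integer coefficients effectively depend.

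We prove such a result. If the mean continuous coefficient is bounded, over some centrally symmetric column distribution that is uniform modulo 1, then the integer coefficients are close in $L^2$ to those of an inequality aggregated to a bounded number of rows. Thus the conclusion of the two-gradient theorem of [11] persists in approximate form, with boundedly many rows and no assumption on gradients. The result concerns typical columns and large $m$. It does not say that aggregated cuts dominate on a given tableau.

The closest analytic work is that of Austin [1], who proved that a function on the torus that is Lipschitz for the maximum norm is close to a function of boundedly many coordinates. This is a relative of Friedgut's junta theorem [13]; see also [7, 8]. Austin's proof relies on the product structure of the cube. A lattice-free set has no such structure, so we need a theorem for every norm, with integer linear forms in place of coordinates.

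In §2 we give the definitions. In §3 we estimate a Gaussian width using polynomials on a convex tile. In §4 we prove the structure theorem for arbitrary norms, Theorem 11. In §5 we derive our main results, Theorem 14 and Corollary 15. In §6 we construct facets showing that the lower bound cannot be raised above $O(\log k)$. In §7 we show that the aggregated inequality cannot in general keep the small continuous coefficients. We conclude in §8 with the questions left open.

## 2 The group problem and aggregation.

In this section we recall the group problem and define the quantities that we compare.

Let $I^m=\mathbb R^m/\mathbb Z^m$ and $J^m=\{w\in\mathbb R^m:|w|_\infty=1\}$. Functions on $I^m$ are identified with periodic functions on $\mathbb R^m$. Their norms $\|\cdot\|_p$ and inner product refer to the uniform probability measure. We write $|\cdot|$ for the Euclidean norm. For $u\in I^m$, $|u|_\infty$ is the least maximum norm of a representative of $u$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

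**Definition 1** *The mixed integer infinite group problem with right-hand side $r\in I^m\setminus\{0\}$ consists of the finitely supported $t:I^m\to\mathbb Z_+$ and $s:J^m\to\mathbb R_+$ with $\sum_u ut(u)+\sum_w ws(w)\equiv r$. A pair $(\phi,\mu)$ of nonnegative real functions is valid if $\sum_u\phi(u)t(u)+\sum_w\mu(w)s(w)\ge1$ for all solutions. It is minimal if no other valid pair is pointwise at most $(\phi,\mu)$. The integer problem is the case $s=0$.*

**Theorem 2 ([14, 17])** *A function $\phi\ge0$ is minimal for the integer problem iff $\phi(0)=0$, $\phi$ is subadditive, and $\phi$ is symmetric, that is, $\phi(u)+\phi(r-u)=1$ for all $u$. The minimal pairs are the pairs $(\phi,\mu_\phi)$ in which $\phi$ is minimal and $\mu_\phi(w)=\lim_{h\to0^+}\phi(hw)/h$ is finite.*

The same formula extends $\mu_\phi$ to a sublinear function on $\mathbb R^m$, and subadditivity gives
$$\phi(x+w)\le\phi(x)+\mu_\phi(w).\tag{1}$$

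A valid function $\phi$ is a *facet* if no other valid function is tight at every solution at which $\phi$ is tight. Let $E(\phi)$ be the set of pairs $(u,v)$ with $\phi(u)+\phi(v)=\phi(u+v)$. By the Facet Theorem [15, 6], a minimal $\phi$ is a facet if it is the only minimal $\phi'$ with $E(\phi)\subseteq E(\phi')$.

The next construction is the $k$-row version of Construction 38 in [11].

**Construction 3** *Let $N\in\mathbb Z^{k\times m}$ satisfy $Nr\notin\mathbb Z^k$, and let $\zeta$ be a measurable minimal function on $I^k$ with right-hand side $Nr$. We call $\zeta\circ N$ a $k$-row aggregated inequality.*

By Theorem 2, $\zeta\circ N$ is minimal for the right-hand side $r$.

**Definition 4 (Mean continuous coefficient)** *A symmetric column is a random vector $W\in\mathbb R^m$ that is uniform modulo $\mathbb Z^m$ and has the same distribution as $2w_0-W$ for some $w_0\in\mathbb R^m$. For a minimal pair, let*
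$$M(\phi)=\inf_W\mathbb E\,\mu_\phi(W),$$
*where $W$ ranges over symmetric columns. Let $M_\square(\phi)$ be the infimum over those $W$ that are uniform on a set $w_0+T[-\frac12,\frac12]^m$ with $T$ unimodular.*

Every measurable minimal function has mean $1/2$. Hence
$$\tfrac12\le M(\phi)\le M_\square(\phi)\le\tfrac12\,(\text{average of }\mu_\phi\text{ over }J^m).$$
The GMIC of any row attains the value $1/2$. We have $M_\square(\phi)\le1$ whenever the set $\{\mu_\phi\le1\}$ contains a translate of the unit cube. Since $M$ is an infimum, a lower bound on it applies to all symmetric columns at once.

## 3 Polynomials on convex tiles.

In this section we show that a low-dimensional space of bounded functions correlates poorly with a random combination of slowly varying functions. We use the fact that a uniform point of a fundamental domain is uniform on the torus. This fact is also used for spectral bounds in [20].

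Write $e_\lambda(x)=e^{2\pi i\lambda\cdot x}$ for $\lambda\in\mathbb Z^m$. A *tile* is a convex body $U=-U$ whose integer translates tile $\mathbb R^m$. We denote by $X$ a uniform point of $U$.

**Definition 5** *Let $A\ge1$. A set $\Lambda=-\Lambda\subseteq\mathbb Z^m\setminus\{0\}$ is $A$-polynomial if some tile has the following property. For all $\lambda\in\Lambda$ and $\eta\in(0,\frac12]$, there is a complex polynomial $P_\lambda$ of degree at most $A\log(1/\eta)$ with $\mathbb E|e_\lambda(X)-P_\lambda(X)|^2\le\eta^2$.*

**Theorem 6 (Carbery and Wright [9])** *There is an absolute constant $C_0\ge1$ such that, if $X$ is uniform on a convex body, $P$ is a real polynomial of degree at most $D$, and $q\ge1$, then $\|P(X)\|_q\le(C_0q)^D\|P(X)\|_2$.*

**Lemma 7** *Let $U$ be a tile and $d\ge1$. The set $\Lambda=\{\lambda\ne0:\mathbb E(2\pi\lambda\cdot X)^2\le d^2\}$ is $e^{Cd}$-polynomial. If $U$ is a parallelepiped, it is $12d^2$-polynomial.*

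**Proof:** Fix $\lambda\in\Lambda$ and put $Z=2\pi\lambda\cdot X$. For $\omega\in\mathbb C$, let $R(\omega)\in L^2$ be the component of $e^{i\omega Z}$ orthogonal to the polynomials in $Z$ of degree at most $D$. The map $R$ is entire and vanishes to order at least $D+1$ at $0$. It satisfies $\|R(\omega)\|_2^2\le\mathbb Ee^{-2Z\operatorname{Im}\omega}$. We must show that $\|R(1)\|_2\le\eta$ for $D=\lfloor A\log(1/\eta)\rfloor$.

Theorem 6 gives $\|Z\|_q\le C_0qd$. Expanding the exponential, we get $\mathbb Ee^{2s|Z|}\le2$ for $s=1/(4eC_0d)$. So $\|R\|_2\le2$ on the strip $|\operatorname{Im}\omega|<s$. The function $\tanh(\pi\omega/(4s))$ maps this strip conformally onto the unit disc. The Schwarz lemma therefore yields
$$\|R(1)\|_2\le2\tanh(\pi/(4s))^{D+1}\le2\exp\big(-(D+1)e^{-\pi/(2s)}\big).$$
For $A=2e^{\pi/(2s)}$ this is at most $2\eta^2\le\eta$.

If $U$ is a parallelepiped, then $Z$ is a sum of independent centered uniform variables. Hence $\mathbb Ee^{tZ}\le e^{t^2d^2/2}$, and $\|R(\omega)\|_2\le e^{d^2|\omega|^2}$. The Schwarz lemma on $|\omega|\le e$ gives $\|R(1)\|_2\le\exp(e^2d^2-D-1)$. For $A=12d^2$ this is at most $\eta$, because $11\log2>e^2$. □

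**Proposition 8** *There is an absolute constant $C_1\ge1$ with the following property. Let $h=(h_1,\dots,h_n)$ be real orthonormal trigonometric polynomials with frequencies in an $A$-polynomial set. Let $\mathcal F$ be a linear space of real continuous functions of mean zero on $I^m$, with $\dim\mathcal F\le n$. If $\eta\in(0,\frac12]$ and $\log n\ge C_1A\log^2(1/\eta)$, then for a standard Gaussian vector $g\in\mathbb R^n$,*
$$\mathbb E_g\sup\{\langle f,g\cdot h\rangle:f\in\mathcal F,\ \|f\|_\infty\le1\}\le5\eta\sqrt n.$$

**Proof:** Put $D=\lfloor A\log(1/\eta)\rfloor$, $q=\eta^{-4}\ge16$ and $B=(C_0q)^D$. For $C_1$ large enough, the assumption on $n$ implies
$$e^2qB\le n^{1/4}.\tag{2}$$
The proof is in three steps.

*Step 1: We replace $h$ by a truncated polynomial.* By Parseval's identity in a uniform variable $z\in I^m$,
$$\mathbb E_z\mathbb E_X\Big|h_i(z+X)-\sum_\lambda\hat h_i(\lambda)e_\lambda(z)P_\lambda(X)\Big|^2\le\eta^2.$$
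Let $p_i$ be the orthogonal projection of $h_i(z+X)$ onto the real polynomials in $X$ of degree at most $D$. We can fix $z$ so that $\mathbb E|h(z+X)-p(X)|^2\le\eta^2n$.

The point $z+X$ is uniform on $I^m$. From now on we regard every function on $I^m$ as a function of $X$ by evaluating it at $z+X$. This preserves means and inner products. Since projection does not increase norms, $\|\theta\cdot p\|_2\le|\theta|$ for all $\theta\in\mathbb R^n$.

Let $T=\sqrt n/\eta$. Put $b=p/T$ where $|p|\le T$, and $b=0$ elsewhere. Then $|b|\le1$ and
$$\mathbb E|h-Tb|\le\eta\sqrt n+\mathbb E|p|^2/T\le2\eta\sqrt n.\tag{3}$$

*Step 2: We expand an exponential tilt.* Define $\psi_g$ and $\xi_g$ by
$$\psi_g=\exp\big(\sqrt q\,g\cdot b-q|b|^2/2\big)=1+\sqrt q\,g\cdot b+\xi_g.$$
Then $\psi_g\ge0$ and $\mathbb E_g\psi_g=1$. Let $X'$ be an independent copy of $X$, and put $S=q\,b(X)\cdot b(X')$. Computing the Gaussian integrals gives
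$$\kappa(X,X'):=\mathbb E_g\,\xi_g(X)\xi_g(X')=e^S-1-S.$$

For fixed $X'$ we have $|S|\le(q/T)|b(X')\cdot p(X)|$. Theorem 6 thus gives $\|S\|_4\le\|S\|_q\le qB/\sqrt n$. Moreover, $0\le\kappa\le S^2$ when $|S|\le1$, and $0\le\kappa\le e^q$ always. By Markov's inequality and (2),
$$\mathbb E\kappa^2\le(qB/\sqrt n)^4+e^{2q}(qB/\sqrt n)^q\le2/n.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal F$, and let $(f_i)$ be an orthonormal basis of $\mathcal F$. The Cauchy–Schwarz inequality gives
$$\mathbb E_g\|\Pi\xi_g\|_2^2=\mathbb E\Big[\kappa(X,X')\sum_if_i(X)f_i(X')\Big]\le\sqrt{2/n}\,\sqrt n=\sqrt2.$$

*Step 3: We conclude.* Every $f\in\mathcal F$ with $\|f\|_\infty\le1$ has mean zero, so
$$\sqrt q\,\langle f,g\cdot b\rangle=\langle f,\psi_g\rangle-\langle f,\xi_g\rangle\le\mathbb E_X\psi_g+\|\Pi\xi_g\|_2.$$
Therefore $\mathbb E_g\sup_f\langle f,g\cdot Tb\rangle\le3T/\sqrt q=3\eta\sqrt n$. By (3), replacing $Tb$ by $h$ adds at most $\mathbb E_g\|g\cdot(h-Tb)\|_1\le2\eta\sqrt n$. □

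## 4 Lipschitz functions for an arbitrary norm.

In this section we show that a Lipschitz function on a torus of bounded diameter has most of its Fourier mass in a subspace of bounded dimension.

**Definition 9 (Tame)** *For a Lipschitz function $F:I^m\to\mathbb R$, let $K(F)=\{v:|\partial_vF|\le1\text{ a.e.}\}$, where $\partial_vF=v\cdot\nabla F$. We call $F$ tame if $K(F)+\mathbb Z^m=\mathbb R^m$.*

In particular, $F$ is tame if it is $1$-Lipschitz for some norm in which $I^m$ has diameter at most $1$.

For a rational subspace $V\subseteq\mathbb R^m$ of dimension $n$, let $F_V=\sum_{\lambda\in V}\hat F(\lambda)e_\lambda$. Let the rows of $N\in\mathbb Z^{n\times m}$ be a basis of $V\cap\mathbb Z^m$. The map $N:I^m\to I^n$ preserves measure, and $F_V$ is the average of the translates of $F$ by its kernel. Hence $F_V=G\circ N$ for a Lipschitz function $G$ on $I^n$, and $K(G)\supseteq NK(F)$. It follows that $G$ is tame whenever $F$ is.

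The subspaces chosen in the next proof are those of the principal partition from matroid theory.

**Proposition 10** *Let $F$ be a tame trigonometric polynomial, let $\Lambda$ be $A$-polynomial, and let $\delta\in(0,\frac12]$. There is a rational subspace $V$ with*
$$\dim V\le\exp\big(CA\log^2(A/\delta)\big),\qquad\sum_{\lambda\in\Lambda\setminus V}|\hat F(\lambda)|^2\le\delta^2.$$

**Proof:** Let $\sigma$ be the measure with mass $|\hat F(\lambda)|^2$ at each $\lambda\in\Lambda$. For $\tau>0$, choose a rational subspace $V$ that maximizes $\sigma(V)-\tau\dim V$, and let $n=\dim V$. We first prove that, for $\eta\in(0,\frac12]$,
$$\log n\ge C_1A\log^2(1/\eta)\quad\Longrightarrow\quad\tau n\le C\eta^2.\tag{4}$$

Write $F_V=G\circ N$. Identify $V\cap\mathbb Z^m$ with $\mathbb Z^n$ through $\lambda=N^T\ell$. Let $H$ be the part of $G$ with frequencies in $\Lambda$. It is real because $\Lambda=-\Lambda$. Put
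$$\Gamma=\int\nabla H\,\nabla H^T=4\pi^2\sum_\ell\sigma(\ell)\,\ell\ell^T.$$

By the choice of $V$, the $\sigma$-mass of $V$ outside any $j$-dimensional rational subspace of $V$ is at least $\tau(n-j)$. A nonzero integer determinant has absolute value at least $1$. Choosing independent vectors one at a time in the Cauchy–Binet formula, we obtain
$$\det\Gamma\ge\frac1{n!}\sum_{\ell_1,\dots,\ell_n}\sigma(\ell_1)\cdots\sigma(\ell_n)\det(\ell_1,\dots,\ell_n)^2\ge\frac1{n!}\prod_{j=0}^{n-1}\tau(n-j)=\tau^n.$$

Since $G$ is tame, $K(G)$ has volume at least $1$. So the convex body $Q=\Gamma^{1/2}K(G)$ has volume at least $\tau^{n/2}$. Urysohn's inequality [21] states that $\mathbb E\sup_{y\in Q}g\cdot y\ge cn\operatorname{vol}(Q)^{1/n}$. The right side is at least $cn\sqrt\tau$.

Now apply Proposition 8 to the orthonormal system $h=\Gamma^{-1/2}(\nabla H)\circ N$ and the space $\mathcal F=\{(\partial_vG)\circ N:v\in\mathbb R^n\}$. The functions $H$ and $G-H$ have no common frequency, so
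$$\langle(\partial_vG)\circ N,\ g\cdot h\rangle=g\cdot\Gamma^{1/2}v.$$
Thus $\mathbb E\sup_{y\in Q}g\cdot y\le5\eta\sqrt n$. Comparing the two bounds proves (4).

Next let $V_j$ be the subspace chosen for $\tau=e^{-j}$, and let $n_j=\dim V_j$. Suppose $j\ge2C_1A$. Either $n_j\le e^{j/2}$, or (4) applies with $\eta=\exp(-\sqrt{j/(2C_1A)})$. In both cases
$$e^{-j}n_j\le C\exp\big(-c\sqrt{j/A}\big).\tag{5}$$

The optimality of $V_j$ gives $\sigma(V_{j+1})-\sigma(V_j)\le e^{-j}n_{j+1}$. It also gives $\sigma(V_j)\ge\sigma(\mathbb R^m)-e^{-j}m$, so $\sigma(V_j)\to\sigma(\mathbb R^m)$. Summing (5), we find for $J\ge2C_1A$ that
$$\sigma(\mathbb R^m\setminus V_J)\le CA\exp\big(-c\sqrt{J/A}\big).$$
This is at most $\delta^2$ for some $J\le CA\log^2(A/\delta)$. Finally, $n_J\le Ce^J$ by (5). □

It remains to find a tile on which most frequencies of $F$ vary slowly. We use a Voronoi cell adapted to $F$. This cell need not lie in $K(F)$.

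**Theorem 11** *Let $F$ be tame and $\delta\in(0,\frac12]$. There is a rational subspace $V$ with $\|F-F_V\|_2\le\delta$ and $\dim V\le\exp\exp(C/\delta)$. If, in addition, some parallelepiped tile satisfies*
$$\mathbb E_X\|\partial_XF\|_2^2\le1,\tag{6}$$
*then $V$ can be chosen with $\dim V\le\exp(C\delta^{-2}\log^2(1/\delta))$.*

**Proof:** Convolution with a Fejér kernel preserves tameness and (6), and it can be made to change $F$ by at most $\delta/4$ in $L^2$. It therefore suffices to obtain error $3\delta/4$ when $F$ is a trigonometric polynomial.

For the first statement, we may pass from $F=G\circ N$ to $G$ and assume that the frequencies of $F$ span $\mathbb R^m$. Then $v\mapsto\|\partial_vF\|_2$ is a Euclidean norm. Let $U$ be the Voronoi cell of $\mathbb Z^m$ in this norm, which is a tile. Each $v\in U$ is a shortest vector of $v+\mathbb Z^m$, and this coset meets $K(F)$. Hence $\|\partial_vF\|_2\le1$ on $U$, and (6) holds.

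In both statements we now have a tile that satisfies (6), that is,
$$\sum_\lambda|\hat F(\lambda)|^2\,\mathbb E(2\pi\lambda\cdot X)^2\le1.$$
Take $\Lambda$ from Lemma 7 with $d=2/\delta$. The nonzero frequencies outside $\Lambda$ have total mass at most $\delta^2/4$. Proposition 10, applied with $\delta/2$, gives a subspace of the stated dimension with $\|F-F_V\|_2^2\le\delta^2/2$. □

## 5 The lower bound.

In this section we return to cuts. Two points need attention: the bound (1) is one-sided, and $\phi_V$ need not be a valid function. We treat them in turn.

**Proposition 12** *Let $\mu:\mathbb R^m\to\mathbb R_+$ be sublinear, and let $F:I^m\to[0,1]$ satisfy $F(x+w)\le F(x)+\mu(w)$ for all $x,w$. Let $W$ be a symmetric column with $\mathbb E\mu(W)\le M$, where $M\ge\frac12$. Let $\varepsilon\in(0,\frac12]$ and $d=M/\varepsilon^3$. There is a rational subspace $V$ with $\|F-F_V\|_2\le\varepsilon$ and $\dim V\le\exp\exp(Cd)$. If $W$ is uniform on a translate of a parallelepiped tile, then $V$ can be chosen with $\dim V\le\exp(Cd^2\log^2d)$.*

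**Proof:** Let $w_0$ be the center of $W$, and put $\nu(v)=\mu(w_0+v)+\mu(w_0-v)$. This function is convex and even, and $\mathbb E\nu(W-w_0)\le2M$. Its minimum is at $0$, so $\mu(w_0)\le M$.

By Markov's inequality, the convex set $S=\{\nu\le5M\}$ projects onto a subset of $I^m$ of measure at least $3/5$. For every $y$, the projections of $S$ and $y-S$ therefore meet. Hence $2S+\mathbb Z^m=\mathbb R^m$.

Let $t=\varepsilon^2/(4M)$ and $F_1(x)=\int_0^1F(x+stw_0)\,ds$. The function $F(\cdot+stw_0)-F$ has mean zero and is at most $stM$, so its $L^1$ norm is at most $2stM$. Since $|F_1-F|\le1$,
$$\|F_1-F\|_2^2\le\|F_1-F\|_1\le tM=\varepsilon^2/4.$$

Almost everywhere, $|\partial_{w_0}F_1|\le1/t$ and $\partial_wF_1\le\mu(w)$ for all $w$. Writing $\pm v=(w_0\pm v)-w_0$, we get
$$|\partial_vF_1|\le\nu(v)+1/t.\tag{7}$$
Thus $F_1/L$ is tame for $L=2(5M+1/t)\le11M/\varepsilon^2$. Theorem 11 with $\delta=\varepsilon/(2L)$ proves the first statement.

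For the second, let $X=W-w_0$. For almost every $x$, (7) shows that $Y=X\cdot\nabla F_1(x)/L$ satisfies $\|Y\|_1\le1/2$. A sum $Y$ of independent centered uniform variables has $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality then gives
$$\|Y\|_2\le\sqrt3\,\|Y\|_1.\tag{8}$$
So $F_1/L$ satisfies (6), and the second bound of Theorem 11 applies. □

The next lemma restores validity. A version with $G\equiv\frac12$ appears in [19].

**Lemma 13** *Let $a,G:I^k\to\mathbb R_+$ be subadditive. Assume that $a(0)=0$, $a(r)\ge1$, $G(y)+G(r-y)=1$, and $G(y+w)\le G(y)+a(w)$ for all $y,w$. Then*
$$\zeta(y)=\operatorname{median}\{1-a(r-y),\ G(y),\ a(y)\}$$
*is minimal for the right-hand side $r$, and $\zeta\le a$.*

**Proof:** Since $a(y)+a(r-y)\ge1$, the value $\zeta(y)$ is $G(y)$ clipped to the interval $[1-a(r-y),\,a(y)]$. Hence $0\le\zeta\le a$, $\zeta(0)=0$, and $\zeta$ is symmetric. Each of the three functions in the median grows by at most $a(w)$ when $y$ is replaced by $y+w$. The same is therefore true of $\zeta$.

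For a symmetric function, subadditivity says that its values at $y_1,y_2,y_3$ sum to at least $1$ whenever $y_1+y_2+y_3=r$. If $\zeta(y_i)\ge G(y_i)$ for all $i$, then $\zeta$ inherits this inequality from $G$. Otherwise $\zeta(y_1)=a(y_1)$, say. Then $\zeta(y_1)+\zeta(y_2)\ge\zeta(y_1+y_2)=1-\zeta(y_3)$. □

**Theorem 14** *Let $(\phi,\mu_\phi)$ be a minimal pair, for any $m$ and any right-hand side $r$. Let $\varepsilon\in(0,\frac12]$, $d=M(\phi)/\varepsilon^3$ and $d_\square=M_\square(\phi)/\varepsilon^3$. There is a $k$-row aggregated inequality with*
$$\|\phi-\zeta\circ N\|_2\le\varepsilon,\qquad k\le\min\big\{\exp\exp(Cd),\ \exp(Cd_\square^2\log^2d_\square)\big\}.$$
*If $r$ is rational, $\zeta$ can be chosen to be an extreme function.*

**Proof:** By (1), Proposition 12 applies to $\phi$. We use it with $\varepsilon/2$ and a column that attains the relevant infimum within a factor of $2$. We then add to $V$ a coordinate vector whose coordinate of $r$ is not an integer. This gives $\phi_V=G\circ N$ with $\|\phi-\phi_V\|_2\le\varepsilon/2$ and $r'=Nr\notin\mathbb Z^k$.

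Average the relations
$$\phi(x+x'+z+z')\le\phi(x+z)+\phi(x'+z'),\qquad\phi(x+z)+\phi(r-x-z)=1$$
over independent uniform $z,z'$ in the kernel of $N:I^m\to I^k$. It follows that $G$ is subadditive and symmetric with respect to $r'$. It is also Lipschitz, with values in $[0,1]$.

For large $L$, Lemma 13 applies with $a(y)=L|y|_\infty$. The resulting continuous minimal function $\zeta$ equals $G$ outside the cubes of radius $1/L$ around $0$ and $r'$. So $\|\zeta-G\|_2\le\varepsilon/4$ once $L$ is large enough.

For a rational right-hand side, every continuous minimal function is a uniform limit of extreme functions [19, Theorem 1]. The remaining $\varepsilon/4$ covers this replacement. □

Solving for $d$ and $d_\square$ gives the lower bound.

**Corollary 15** *Let $k\ge16$ and $\varepsilon\in(0,\frac12]$. If $(\phi,\mu_\phi)$ is minimal and $\phi$ has $L^2$ distance more than $\varepsilon$ from every aggregated inequality with at most $k$ rows, then*
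$$M(\phi)\ge c\,\varepsilon^3\log\log k,\qquad M_\square(\phi)\ge c\,\varepsilon^3\frac{\sqrt{\log k}}{\log\log k}.\qquad\square$$

For the trivial lifting of an intersection cut from a centrally symmetric set, no bound on the coefficients has to be assumed.

**Corollary 16** *Let $B\subseteq\mathbb R^m$ be closed, convex and symmetric about some point, with $0$ in its interior. Let $\mu$ be its gauge and $F(x)=\min\{1,\inf_{z\in\mathbb Z^m}\mu(x+z)\}$. For $\varepsilon\in(0,\frac12]$, $F$ is within $\varepsilon$ in $L^2$ of a function of at most $\exp\exp(C/\varepsilon^5)$ integer linear forms.*

**Proof:** Let $\alpha$ be the measure of the projection of $B$ to $I^m$. If $\alpha\le\varepsilon^2$, then $\|F-1\|_2\le\varepsilon$. Otherwise let $q=\lceil\varepsilon^{-2}\rceil$, so that $q\alpha>1$.

By Kneser's inequality [18], the sum of two $\sigma$-compact subsets of $I^m$ of positive measures $\alpha_1,\alpha_2$ has measure at least $\min\{1,\alpha_1+\alpha_2\}$. The sum is all of $I^m$ if $\alpha_1+\alpha_2>1$. Hence $qB+\mathbb Z^m=\mathbb R^m$.

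Choose measurably a representative in $qB$ of a uniform point of $I^m$, and reflect it through the center of $qB$ with probability $1/2$. This is a symmetric column with $\mu(W)\le q$. Proposition 12 applies with $M=q$. □

## 6 A family of facets far from aggregation.

In this section we construct facets that limit any improvement of Corollary 15. They are continuous analogues of the address function of Boolean analysis: $n$ rows select which of $2^n$ other rows is read.

**Construction 17** *Let $n\ge5$ and $2\le L\le n$ be integers. Let $m=n+2^n$ and $r=(\frac12,\dots,\frac12)$. Write $u=(y,x)$, where $y\in[0,1)^n$ and $x=(x_\iota)_{\iota\in\{0,1\}^n}$. Let $\iota(y)=(\lfloor2y_i\rfloor)_{i\le n}$, and put*
$$\Delta(u)=\min\Big\{\operatorname{dist}\big(y_1,\tfrac1{4L}\mathbb Z\big),\ \min_i\operatorname{dist}\big(y_i,\tfrac12\mathbb Z\big),\ \operatorname{dist}\big(x_{\iota(y)},\tfrac14+\tfrac12\mathbb Z\big)\Big\},$$
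$$G(u)=\tfrac12+L\,\Delta(u)\operatorname{sign}(\cos2\pi x_{\iota(y)}),$$
$$\phi(u)=\operatorname{median}\{1-L|r-u|_\infty,\ G(u),\ L|u|_\infty\}.$$

Let $\mathcal E$ be the set of the $2m$ signed coordinate vectors.

**Proposition 18** *The function $\phi$ is continuous, piecewise linear and minimal. Its gradients lie in $L\mathcal E$, and $\mu_\phi(w)=L|w|_\infty$.*

**Proof:** The function $\Delta$ vanishes wherever the address or the sign changes. So $G$ is continuous and piecewise linear with gradients in $L\mathcal E$, and the same holds for $\phi$. In particular, $G(u+w)\le G(u)+L|w|_\infty$.

Since $\Delta\le1/(8L)$, the values of $G$ lie in $[\frac38,\frac58]$. Hence $G$ is subadditive. The map $u\mapsto r-u$ preserves $\Delta$. Where $\Delta>0$, it preserves the address and reverses the sign. So $G$ is symmetric, and Lemma 13 applies because $L|r|_\infty\ge1$. Finally, $\phi(u)=L|u|_\infty$ near the origin. □

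The next proof adapts the classical argument that a polytope with triangular two-faces has only trivial Minkowski summands; see [21].

**Theorem 19** *The function $\phi$ is a facet.*

**Proof:** Let $\phi'$ be minimal with $E(\phi)\subseteq E(\phi')$. For $e\in\mathcal E$ and a small $\rho>0$, let $Q_e=\{w:e\cdot w=|w|_\infty\le\rho\}$. This set is convex and full-dimensional, and $Q_e\times Q_e\subseteq E(\phi)$.

A bounded function that is additive on a product of two full-dimensional convex sets is affine on each of them [5, Theorem 1.6]. So $\phi'(w)=\alpha_e\cdot w$ on $Q_e$ for some vector $\alpha_e$. The sets $Q_e$ cover a neighborhood of $0$, and subadditivity then makes $\phi'$ Lipschitz.

Let $u$ be interior to a piece on which $\phi$ has gradient $Le$. Then $(u,w)\in E(\phi)$ for all small $w\in Q_e$. Hence $\nabla\phi'=\alpha_e$ almost everywhere on that piece.

For $e'\ne\pm e$, the set $Q_e\cap Q_{e'}$ spans the hyperplane $(e-e')^\perp$. Thus $\alpha_e-\alpha_{e'}=t_{ee'}(e-e')$ for a scalar $t_{ee'}$. Add these relations around three vectors $e,e',e''$ on distinct axes. Linear independence gives $t_{ee'}=t_{e'e''}=t_{e''e}$. Since $m\ge3$, any two pairs are linked by a chain of such triples. So $\alpha_e=te+\beta$, with $t$ and $\beta$ independent of $e$.

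The periodic Lipschitz function $\phi'-(t/L)\phi$ has gradient $\beta$ almost everywhere, so it is constant. Evaluating it at $0$ and at $r$ gives $t=L$ and $\phi'=\phi$. □

**Theorem 20** *The facet $\phi$ satisfies $M(\phi)\le M_\square(\phi)\le L/2$. Its $L^2$ distance from every aggregated inequality with at most $2^{n-1}$ rows is more than $L/(100n)$.*

**Proof:** The first claim follows from Proposition 18.

Write $G-\frac12=\sum_\iota G_\iota$, where $G_\iota$ is supported on $\{\iota(y)=\iota\}$. Shifting coordinates of $y$ by $\frac12$ shows that the $G_\iota$ have equal norms. Each $G_\iota$ depends only on $(y,x_\iota)$, and it changes sign when $x_\iota$ is shifted by $\frac12$. So the $x$-part of each of its frequencies is a nonzero vector on the axis $\iota$.

The frequencies of $\zeta\circ N$ lie in the row space of $N$. The projection of this space to the $x$-coordinates contains at most $2^{n-1}$ of the $2^n$ axes. By Parseval's identity,
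$$\|G-\zeta\circ N\|_2^2\ge\tfrac12\|G-\tfrac12\|_2^2.$$

The set $\{\Delta<t\}$ has measure at most $(8L+4n+4)t\le16nt$. Taking $t=1/(32n)$ gives $\|G-\frac12\|_2^2\ge\frac12(L/(32n))^2$. Hence $\|G-\zeta\circ N\|_2\ge L/(64n)$.

Finally, $\phi(u)=G(u)$ unless $|u|_\infty<\frac5{16}$ or $|r-u|_\infty<\frac5{16}$. So $\|\phi-G\|_2\le\sqrt2\,(5/8)^{m/2}\le L/(200n)$. The claim follows because $\frac1{64}-\frac1{200}>\frac1{100}$. □

Two choices of $L$ are of interest. For $L=n$, the facet stays $1/100$ away from all inequalities aggregated to $k=2^{n-1}\ge m/3$ rows, while its coefficients on $J^m$ equal $\log_2(2k)$. So for $\varepsilon\le1/100$, neither bound of Corollary 15 can be raised above $O(\log k)$. For $L=2$, we have $M_\square(\phi)\le1$, and the number of rows in Theorem 14 must grow at least exponentially in $1/\varepsilon$.

## 7 Continuous coefficients under aggregation.

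Theorem 14 approximates only the integer coefficients. In this section we show that this restriction is necessary.

We use a theorem of Håstad [16]. If $\mathcal L$ is a lattice of rank $k$ and $y$ lies in its span, then some nonzero vector $\lambda$ of the dual lattice satisfies
$$\operatorname{dist}(\lambda\cdot y,\mathbb Z)\ge|\lambda|\operatorname{dist}(y,\mathcal L)/(6k^2+1).$$

**Proposition 21** *Let $m\ge4$ and $r=(m^{-1/2},\dots,m^{-1/2})$, and let $W$ be uniform on $[-\frac12,\frac12]^m$. Some minimal pair has $\mathbb E\mu_\phi(W)\le2$. Every minimal pair $(\zeta\circ N,\mu')$ given by a $k$-row aggregated inequality has $\mathbb E\mu'(W)\ge m^{1/4}/(84k^2)$.*

**Proof:** Let $\mu(w)=\max\{2|w|_\infty,|r\cdot w|\}$ and $a(u)=\min_{z\in\mathbb Z^m}\mu(u+z)$. We have $r\cdot r=1$, and $|r+z|_\infty\ge\frac12$ for $z\ne0$. Hence $a(r)\ge1$. Lemma 13 with $G\equiv\frac12$ gives a minimal $\phi$ with $\mu_\phi\le\mu$. Moreover, $\mathbb E\mu(W)\le1+1/\sqrt{12}$.

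For the second claim, let $M'=\mathbb E\mu'(W)$. The function $\mu'$ is nonnegative and is a supremum of linear functions $\alpha\cdot w$. For each of them, (8) gives $M'\ge\frac12\mathbb E|\alpha\cdot W|\ge|\alpha|/12$.

Let $P$ be the orthogonal projection onto the row space $V$ of $N$. Then $\mu'(w)=\mu'(Pw)\le12M'|Pw|$. Since $\mu'\ge1$ on $r+\mathbb Z^m$, we get $\operatorname{dist}(Pr,P\mathbb Z^m)\ge1/(12M')$.

The dual lattice of $P\mathbb Z^m$ is $V\cap\mathbb Z^m$. So there is an integer vector $\lambda\ne0$ with
$$\frac{|\lambda|}{84k^2M'}\le\operatorname{dist}(\lambda\cdot r,\mathbb Z)\le\min\{1,\ m^{-1/2}|\lambda|^2\}\le m^{-1/4}|\lambda|.$$
The middle inequality uses $\sum_i|\lambda_i|\le|\lambda|^2$, which holds for integer vectors. □

## 8 Conclusion.

Dey and Richard [11] expected the benefit of additional rows to lie mainly in the continuous coefficients. Our results give this expectation a precise form for minimal inequalities whose mean continuous coefficient over a symmetric column is bounded. A bounded number of aggregated rows reproduces their integer coefficients to any fixed accuracy in $L^2$. The same number of rows can lose a factor of order $m^{1/4}$ on the mean continuous coefficient over the cube.

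Three questions remain open: (1) whether the least $M$ needed to stay a fixed distance from all $k$-row aggregated inequalities has order $\log k$, since we only place it between $\log\log k$ and $\log k$; (2) whether central symmetry can be removed from Definition 4, which would extend Corollary 16 to all trivially lifted intersection cuts; and (3) whether the aggregation matrix can be found efficiently from evaluations of $\phi$.
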